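# A Short Proof that Multiple Knapsack has a PTAS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *multiple knapsack problem* (MKP), items with sizes and profits are to be packed into bins of arbitrary capacities so as to maximize the packed profit. Chekuri and Khanna proved that MKP has a polynomial time approximation scheme (PTAS). We give a short proof of their theorem. The algorithm is deterministic, and the only outside result it needs is that linear programming is in polynomial time. It never sorts, groups or rounds the bins, and it does not separate large items from small ones.

The main step is a rounding lemma, proved by a brief induction: a fractional packing into arbitrary bins can be made integral while losing at most $t$ items of the $t$th item type. When the types are listed by decreasing profit, these losses are bounded by a convergent series. It therefore suffices to guess the positions of a constant number of items.

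## 1 Introduction

This paper concerns the following problem.

*Multiple Knapsack Problem (MKP):*

INSTANCE: Items $i=1,\dots,n$ with sizes $s(i)$ and profits $p(i)$, and bins $j=1,\dots,m$ with capacities $c(j)$. All data are non-negative rationals.

OBJECTIVE: Assign some of the items to bins, with total size at most $c(j)$ in each bin $j$, so that the total profit of the assigned items is as large as possible.

Chekuri and Khanna [2] showed that for every fixed $\epsilon>0$ a packing of profit at least $(1-\epsilon)\mathrm{OPT}$ can be found in polynomial time. They also ruled out a fully polynomial scheme, even for two bins, unless P = NP. The difficulty lies in the unequal capacities. With many equal bins, one can use a few extra bins and then throw away the least profitable ones. Earlier schemes recover this argument by collecting bins of similar capacity into groups. They must then treat the exceptional bins separately and divide the items among the groups.

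**Results** We prove the theorem of [2], for any number of bins and arbitrary capacities, without imposing any structure on the bins. The proof rests on three short lemmas. The first sorts the items into types, with at most $h$ types at the $h$th profit level. The second shows that a configuration LP of polynomial size captures almost all of the profit. Both are variants of known arguments.

The third lemma replaces all of the work on the bins. It rounds the LP solution and loses at most $t$ items of type $t$, however many bins and types there are. Since profits fall geometrically with the level, the total loss is negligible once a constant number of levels have been handled by enumeration. We are not aware of an earlier statement of this lemma.

One further exchange argument brings the running time to the form $f(\epsilon)\cdot\mathrm{poly}(|I|)$, where $|I|$ is the input length. A bound of this form was first obtained by Jansen [9]. Our aim is simplicity, and we do not improve on the known running times.

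**Related work** Kellerer [12] gave a PTAS for equal capacities. The general scheme of [2] first guesses the set of packed items. It then divides the bins into blocks of two kinds, packs the items in three stages, the last of which uses Shmoys–Tardos rounding, and finally removes surplus bins. Jansen's faster schemes [9, 10] round a configuration LP over groups of bins. Fairstein, Kulik and Shachnai [4] obtain a randomized PTAS for a more general problem by reducing the number of distinct capacities, associating items with blocks of bins, and grouping the items fractionally. The dynamic scheme of Eberle et al. [3] calls Jansen's scheme on the largest bins. Borodin, Pankratov and Salehi-Abari [1] give a simple PTAS for equal capacities and unit profits, and ask whether their results extend to MKP without losing that simplicity.

We borrow several ideas. Rounding profits and then shifting sizes within each profit class is from [2], and shifting is due to Fernandez de la Vega and Lueker [5]. Doing this without knowing which items are packed is the *oblivious linear grouping* of [3], of which Lemma 2.1 is a streamlined form. Keeping only the smallest few items of each profit goes back to schemes for one knapsack [13]. So does charging a fractional item to the $1/\epsilon$ most profitable ones [15, 7], an idea also used in [2]. The configuration LP is due to Gilmore and Gomory [8]; see [6] for a version with one constraint per bin. The count of fractional bins in Lemma 2.3 is the usual Shapley–Folkman argument, as in Lenstra, Shmoys and Tardos [14]. Repeatedly fixing the integral part of a configuration LP is an idea of Karmarkar and Karp [11].

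**Organization** Section 2 contains the complete proof of the PTAS. Section 3, which is not needed for that proof, gives the improved running time.

## 2 A PTAS for Arbitrary Capacities

We use one standard fact [16]. Linear programs with rational data can be solved in polynomial time. Moreover, if a rational system $Ax=b$, $x\ge0$ with $r$ equations is feasible, then a *basic* solution, which has at most $r$ positive entries, can be found in polynomial time.

Let $\epsilon=1/k$ for an integer $k\ge2$, and put $q=1+\epsilon$. Items of size zero can be added to any packing, and items of profit zero can be ignored. So we assume that sizes and profits are positive, and also that every item fits in some bin. To *guess* a quantity is to run the rest of the algorithm for each candidate value and keep the best packing found.

If $p_{\max}$ is the largest profit, then $p_{\max}\le \mathrm{OPT}\le np_{\max}$. Hence one of the numbers $2^ip_{\max}$, $1\le i\le 1+\log_2 n$, lies in $(\mathrm{OPT},2\,\mathrm{OPT}]$. We guess it and divide all profits by it, so that
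$$1/2\le \mathrm{OPT}<1 .$$

We now show how to structure the items, how to pack them fractionally, and how to round a fractional packing. Section 2.4 puts these steps together.

### 2.1 Structuring the Items

For $h\ge1$, *class* $h$ consists of the items with $q^{-h}\le p(i)<q^{1-h}$. Within each class, give the items *ranks* $1,2,\dots$ in order of non-decreasing size. We form an instance $I'$ by doing the following in each class $h$.

1. Round all profits down to $q^{-h}$.
2. Delete the items of rank at least $q^h$.
3. For $g=1,\dots,h$, let the items with rank in $[q^{g-1},q^g)$, if there are any, form a *type*. Round their sizes up to the largest size in the type.

In $I'$, class $h$ has fewer than $q^h$ items and at most $h$ types. Every packing of $I'$ is a packing of the original instance with at least the same profit.

**Lemma 2.1** $\mathrm{OPT}(I')\ge(1-2\epsilon)\mathrm{OPT}$.

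**Proof.** We modify an optimal packing one class at a time. Let $y_1,\dots,y_u$ be its items of class $h$, in order of rank. Since $uq^{-h}\le\mathrm{OPT}<1$, the items of ranks $1,\dots,u$ are present in $I'$. Let $\ell=\lfloor\epsilon u\rfloor$. Remove $y_1,\dots,y_u$, and for $r=1,\dots,u-\ell$ put the item of rank $r$ in the place of $y_{r+\ell}$.

Every item of the same type as this one has rank less than $qr\le r+\epsilon u$, and hence at most $r+\ell$. The rank of $y_{r+\ell}$ is at least $r+\ell$. So the new item fits even with its rounded size. Each class keeps at least a $1-\epsilon$ fraction of its number of packed items, and the rounded profit is at least $(1-\epsilon)\mathrm{OPT}/q\ge(1-2\epsilon)\mathrm{OPT}$. □

### 2.2 Packing Items Fractionally

In this subsection and the next we are given $m$ bins with capacities $c_j\ge0$, and item types $1,\dots,T$. Type $t$ has $n_t$ items, each of size $s_t>0$ and profit $p_t>0$. Write $s=(s_t)$ and $p=(p_t)$, and let $e_t$ be the $t$th unit vector.

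A *configuration* of bin $j$ is a vector $a\in\mathbb Z_{\ge0}^T$ with $s\cdot a\le c_j$. We view it as a multiset of items, but do not require $a_t\le n_t$. A *fractional packing* with *content* $d\in\mathbb Q^T$ consists of a list $\mathcal C_j$ of configurations for each bin $j$, together with weights satisfying
$$\sum_{a\in\mathcal C_j}x_{j,a}=1\ \text{ for each bin } j,\qquad \sum_j\sum_{a\in\mathcal C_j}x_{j,a}\,a=d,\qquad x\ge0. \tag{1}$$

**Definition 2.1** (Simple Configurations) *A configuration of bin $j$ is* simple *if it equals $b$ or $b+\lfloor (c_j-s\cdot b)/s_t\rfloor e_t$, where $t$ is a type and $b$ is a configuration of bin $j$ with at most $k$ items.*

In words, we place at most $k$ items and may then fill the bin with a single type. A bin has at most $(T+1)^{k+1}$ simple configurations. Taking these as $\mathcal C_j$, we obtain the linear program
$$\text{maximize } p\cdot d\quad\text{subject to (1) and } d_t\le n_t \text{ for all } t. \tag{LP}$$

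**Lemma 2.2** *If the items have a packing of profit $P$, then (LP) has value at least $(1-\epsilon)P$.*

**Proof.** Let $a$ be the configuration of bin $j$ in the packing. It suffices to find a convex combination $\bar a$ of simple configurations of bin $j$ with $\bar a\le a$ and $p\cdot\bar a\ge(1-\epsilon)\,p\cdot a$.

If $a$ has at most $k$ items, take $\bar a=a$. Otherwise let $b$ consist of its $k$ most profitable items, and set
$$R=c_j-s\cdot b>0,\qquad \lambda_t=(a_t-b_t)s_t/R .$$
Then $\sum_t\lambda_t\le1$. Give weight $\lambda_t$ to $b+\lfloor R/s_t\rfloor e_t$ for each $t$, and the remaining weight to $b$. The result has $\bar a_t=b_t+\lambda_t\lfloor R/s_t\rfloor\in[a_t-\lambda_t,\,a_t]$. If $\lambda_t>0$, then $p_t\le (p\cdot b)/k\le\epsilon\,p\cdot a$ by the choice of $b$. So the profit lost is at most $\sum_t\lambda_tp_t\le\epsilon\,p\cdot a$. □

### 2.3 Rounding the Fractional Packing

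With $T$ types, all but $T$ bins can be made integral at no cost. In the remaining bins we can afford to pack the last type by volume alone, and this leaves a problem with one type fewer.

**Lemma 2.3** *Given a fractional packing with content $d$, we can find in polynomial time one configuration for each bin such that their sum $z$ satisfies*
$$d_t-t\le z_t\le d_t\qquad\text{for } t=1,\dots,T.$$

**Proof.** We use induction on $T$; the case $T=0$ is trivial. Keeping $d$ fixed, replace $x$ by a basic solution of (1). It has at most $m+T$ positive entries, and every bin has at least one. So the set $F$ of bins with more than one has $|F|\le T$. Give each bin outside $F$ its configuration of weight 1. Let $d'$ be the part of $d$ contributed by $F$. Since $d-d'$ is now packed exactly, it remains to find configurations for $F$ whose sum $z'$ satisfies $d'_t-t\le z'_t\le d'_t$ for all $t$.

Delete type $T$ from all configurations of the bins in $F$. This gives a fractional packing of these bins with content $(d'_1,\dots,d'_{T-1})$. By induction we can pack them so that $d'_t-t\le z'_t\le d'_t$ for all $t<T$.

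Now add items of type $T$ to the bins of $F$ until $\lfloor d'_T\rfloor$ have been added or no more fit. Then $z'_T\le d'_T$. In the first case $z'_T>d'_T-1$, and we are done. In the second case each bin of $F$ has free space less than $s_T$. Also $s\cdot d'\le\sum_{j\in F}c_j$, because each configuration fits in its bin. Therefore
$$T s_T\ \ge\ \sum_{j\in F}c_j-s\cdot z'\ \ge\ s\cdot(d'-z')\ \ge\ s_T\,(d'_T-z'_T),$$
where the last step uses $z'_t\le d'_t$ for $t<T$. Thus $z'_T\ge d'_T-T$.

The recursion has depth $T$. At each level the configurations are truncations of the given ones, and the content is a truncation of $d$ minus a sum of at most $m$ of them. So every system that we solve has polynomial encoding length. □

### 2.4 Guessing the Most Profitable Items

The series $\sum_h h^3q^{-h}$ converges. Fix a positive integer $H$, depending only on $\epsilon$, such that
$$\sum_{h>H}h^3q^{-h}\le\epsilon. \tag{2}$$
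Since $q^k\ge2$, some $H=O(k\log k)$ will do. Call an item of $I'$ *valuable* if its class is at most $H$, and *cheap* otherwise. There are at most $Hq^H=k^{O(1)}$ valuable items. The algorithm is as follows.

1. Guess the scale of the profits and construct $I'$.
2. Guess a feasible placement of a subset of the valuable items into the bins. Let $c_j$ be the space left in bin $j$.
3. Number the types of cheap items $1,\dots,T$ in order of non-decreasing class, and solve (LP) for them.
4. Round the solution by Lemma 2.3, and add the resulting configurations to the bins.

Step 4 uses $z_t\le d_t\le n_t$ items of type $t$, so every guess leads to a feasible packing.

**Claim 1** *If the placement in Step 2 can be extended by cheap items to a packing of $I'$ with profit $P$, then the algorithm obtains profit at least $(1-\epsilon)P-\epsilon$.*

**Proof.** By Lemma 2.2, the placement and the LP solution together have profit at least $(1-\epsilon)P$. Class $h$ has at most $h$ types, and each has index $t\le1+2+\dots+h\le h^2$. By Lemma 2.3 and (2), Step 4 loses at most
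$$\sum_t t\,p_t\le\sum_{h>H}h\cdot h^2\cdot q^{-h}\le\epsilon. \qquad\square$$

For the correct scale, one guess in Step 2 agrees with an optimal packing of $I'$. By Claim 1, Lemma 2.1 and $\mathrm{OPT}\ge1/2$, this guess yields profit at least
$$(1-\epsilon)(1-2\epsilon)\mathrm{OPT}-\epsilon\ \ge\ (1-5\epsilon)\mathrm{OPT}.$$
There are at most $1+\log_2 n$ guesses in Step 1 and $(m+1)^{k^{O(1)}}$ in Step 2. Each LP has $O(m(n+1)^{k+1})$ variables. Its coefficients have polynomial length, since every non-empty class has $h=O(k|I|)$. Rescaling $\epsilon$ completes the proof of the theorem of Chekuri and Khanna.

**Theorem 1** *For every fixed $\epsilon>0$, a deterministic polynomial time algorithm finds a packing of profit at least $(1-\epsilon)\mathrm{OPT}$ in every instance of MKP.*

## 3 An Efficient Scheme

The exponent of the running time depends on $\epsilon$ for two reasons: the size of (LP), and the choice of bins for the valuable items. Both can be removed. This recovers the efficient scheme of Jansen [9], although with a worse function $f$.

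**Theorem 2** *There is a deterministic $(1-\epsilon)$-approximation algorithm for MKP with running time $f(\epsilon)\,|I|^{O(1)}$, for some function $f$.*

**Proof.** Delete from $I'$ the items of profit less than $\epsilon/n$. This lowers its optimum by at most $\epsilon$. All remaining classes have $h\le k\log_2(kn)$, so $T\le(k\log_2(kn))^2$. Hence $(T+1)^{k+1}\le f_1(\epsilon)\,n$ for some function $f_1$, which bounds the size of (LP).

Assume that the scale is correct, and let $\Pi$ be an optimal packing of the remaining instance. Let $N_G$ be the number of its items in classes $1,\dots,G$. Summing a geometric series for each item gives
$$\sum_{G\ge1}N_Gq^{-G}=(k+1)\,p(\Pi)<k+1 .$$
So some $G$ with $H\le G<H+k(k+1)$ has $N_Gq^{-G}\le\epsilon$. We guess $G$ and use it in place of $H$. Inequality (2) still holds, and the number of valuable items is still bounded in terms of $\epsilon$.

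In Step 2 we now guess only which valuable items $\Pi$ packs and how they are partitioned into sets that share a bin. The number of such guesses is bounded in terms of $\epsilon$. By bipartite matching we assign these sets to any distinct bins that can hold them, and we reject the guess if this is impossible.

Consider the correct guess. Let $J$ be the set of bins that contain a valuable item either in $\Pi$ or in our placement, so that $|J|\le2N_G$. We extend our placement as follows. Outside $J$, copy $\Pi$. The cheap items that $\Pi$ puts in $J$ have total size at most the total space that our placement leaves in $J$. Lay these items end to end on a line. Cut the line into consecutive intervals whose lengths are the free spaces of the bins in $J$. Discard the items that are cut, and put each of the others in the bin of its interval. This loses at most $|J|q^{-G}\le2\epsilon$.

Claim 1 therefore applies with $P\ge\mathrm{OPT}(I')-3\epsilon$. The algorithm obtains profit at least $(1-3\epsilon)\mathrm{OPT}-4\epsilon\ge(1-11\epsilon)\mathrm{OPT}$, and we rescale $\epsilon$. □

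## 4 Conclusions

Unequal capacities cause no trouble in this proof because rounding errors are paid for in items rather than in bins. The bins enter Lemma 2.3 only through a count and a bound on total volume. That bound needs each item to have the same size in every bin. When sizes may depend on the bin, the problem is APX-hard [2].

Any loss polynomial in $t$ in Lemma 2.3 would have sufficed for Theorem 1. It would be interesting to know how far the loss of $t$ items can be reduced, and whether this approach can match the running time of [10] while remaining short.
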